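# Minimal I-maps of Asymmetric Independence Models: Which Graphoid Properties Are Needed

Claude

*Autonomous unpublished manuscript*

**Abstract**

An asymmetric graphoid is closed under eight properties: decomposition, weak union, contraction and intersection, each in a direct and a reverse form. We study how to build a minimal I-map under L-separation, for a given ordering of n variables, by asking whether single statements belong to the model. The construction proposed by Vantaggi can fail to give an I-map. We replace it by one that gives a minimal I-map and needs only the two decomposition and the two intersection properties. It uses at most $4^kn^4$ queries when k variables occur in logical constraints, and exponential dependence on k is unavoidable.

For models without logical constraints we classify all 256 sets of properties. Fewer than $n^3$ queries suffice if the set contains one of three explicit systems, and exponentially many are necessary otherwise. For asymmetric graphoids without logical constraints, $n(n-1)$ elementary queries suffice, and no deterministic algorithm using elementary queries does better.

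**Keywords**

asymmetric graphoid, L-separation, minimal I-map, Markov properties, query complexity

## 1 Introduction

A theorem of Verma and Pearl [13] turns a semi-graphoid and an ordering of its variables into a minimal I-map. This is a directed acyclic graph which displays only valid independence statements, and from which no arrow can be removed without losing that property. The theorem uses symmetry, which fails for several notions of independence designed for zero probabilities or imprecise probabilities.

For such notions Vantaggi [11] introduced L-separation, in graphs that also record logical constraints among the variables. Without logical constraints it agrees, up to the order of the arguments, with the criteria of Moral [7] and of De Bock and de Cooman [3]; see [2, Section 8]. These authors deduce separation statements from local statements attached to a given graph. The opposite problem, passing from a model to a graph, is the subject of [12]. Its main result (Theorem 4) asserts that, for a model with all eight asymmetric graphoid properties, a certain basic list yields an I-map for every ordering. Example 1 below shows that this construction needs to be corrected.

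The complete graph is always an I-map, so minimal I-maps always exist. The difficulty is to find one without inspecting exponentially many statements. In Section 5 we do this, and we strengthen the statement of [12] in two ways: the I-map is proved to be minimal, and four of the eight properties are enough. In particular, reverse weak union, the property missing from those listed in [12] for cs-independence, is not required. The tool is a new pairwise Markov property, whose size is quadratic when a bounded number of variables are logically constrained.

In Section 6 we determine, in the absence of logical constraints, exactly which sets of the eight properties allow a construction with polynomially many queries. Sadeghi and Lauritzen [10] proved that certain axioms are necessary for one fixed pairwise property of mixed graphs, whereas our bounds concern every list and every algorithm. Lower bounds on independence queries are also known for d-separation [5, 14], where they concern testing or learning a Markov equivalence class. Here the ordering is given, and the cost comes from the missing properties.

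All our results are axiomatic. Whether a particular probabilistic notion has a given property in the presence of null events is a separate and delicate question [1].

## 2 Asymmetric independence models

Let $V=\{1,\dots,n\}$ index the variables in the given ordering. We denote unions by juxtaposition and identify a vertex with its singleton.

A *statement* is a triple $(A,B|S)$ of pairwise disjoint subsets of V with $A,B\neq\emptyset$. It is read "$X_A$ is independent of $X_B$ given $X_S$". Its *left side* is A, its *right side* is B, and its *support* is $ABS$. It is *elementary* if $|A|=|B|=1$. A *model* is a set of statements.

We consider the following properties, where A, B, E are non-empty and all sets are disjoint.

- Decomposition $\mathsf D$: $(A,BE|S)\Rightarrow(A,B|S)$.
- Weak union $\mathsf W$: $(A,BE|S)\Rightarrow(A,B|SE)$.
- Contraction $\mathsf C$: $(A,B|S)\ \&\ (A,E|SB)\Rightarrow(A,BE|S)$.
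- Intersection $\mathsf I$: $(A,B|SE)\ \&\ (A,E|SB)\Rightarrow(A,BE|S)$.

The *reverse* properties $\mathsf D^*,\mathsf W^*,\mathsf C^*,\mathsf I^*$ are obtained by exchanging the two sides of every statement. A model closed under a set Σ of these properties is a *Σ-model*. A model closed under all eight is an *a-graphoid*. Three systems play a special role:

$$\Sigma_1=\{\mathsf D,\mathsf D^*,\mathsf W,\mathsf W^*,\mathsf C^*\},\qquad \Sigma_2=\{\mathsf D,\mathsf D^*,\mathsf I,\mathsf W^*,\mathsf C^*\},\qquad \Sigma_3=\{\mathsf D,\mathsf D^*,\mathsf I,\mathsf I^*\}.$$

## 3 Graphs and logical constraints

By a *graph* we mean a directed acyclic l-graph in the sense of [11]. This is a directed acyclic graph on V together with a family of subsets of V, called *boxes*, which mark the logical constraints. We write Z for the union of the boxes and put $k=|Z|$. A graph is *ordered* if $u\to v$ implies $u<v$.

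The parents, children, ancestors and descendants of v are denoted by $pa(v)$, $ch(v)$, $an(v)$ and $ds(v)$. The last two sets contain v. For a set of vertices we take unions. We also put

$$nd(v)=V\setminus ds(v),\qquad N(v)=nd(v)\setminus pa(v).$$

A set T is *ancestral* if $an(T)=T$. A *path* is a sequence $u_1,\dots,u_r$ of distinct vertices in which consecutive vertices are adjacent. An inner vertex $u_i$ is a *collider* if $u_{i-1}\to u_i\leftarrow u_{i+1}$.

## 4 The L-separation criterion

**Definition 1** [11, 12] *A path $u_1,\dots,u_r$ is blocked by S if some inner vertex $u_i$ satisfies one of the following conditions:*

*(b1) $u_i\in S$ and $u_{i-1}\leftarrow u_i$;*

*(b2) $u_i$ is a collider and $ds(u_i)\cap S=\emptyset$.*

*The model $\mathcal M_G$ of a graph G consists of the statements $(A,B|S)$ such that every path from A to B is blocked by S, and no box contained in $ABS$ meets both A and B.*

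Condition (b1) merges the first two conditions of [12, Definition 5]. We use the known fact that $\mathcal M_G$ is an a-graphoid ([11]; see [12, Theorem 3]). Two further facts follow directly from the definition. First, adjacent vertices never lie on opposite sides of a statement of $\mathcal M_G$. Second, adding arrows cannot enlarge $\mathcal M_G$, since an unblocked path stays unblocked; we call this *monotonicity*.

It is convenient to eliminate paths from the criterion. For distinct vertices a, b of an ancestral set T, write $a\rightsquigarrow_T b$ if $ds(a)$ contains b, or contains a child of b that lies in T.

**Definition 2** *A statement $(A',B'|S)$ is a cut if its support T is ancestral and there are no $a\in A'$, $b\in B'$ with $a\rightsquigarrow_T b$.*

The next lemma is a variant of the description of separation by closed sets in [3], and an asymmetric analogue of the moralization criterion [6].

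**Lemma 1** *Every path from A to B is blocked by S if and only if there is a cut $(A',B'|S)$ with $A\subseteq A'$ and $B\subseteq B'$.*

*Proof:* Suppose that such a cut exists, with support T, and that $u_1,\dots,u_r$ is an unblocked path from A to B. Every vertex of the path is an ancestor of an endpoint or of a collider, and the colliders lie in $an(S)$. So the path lies in T.

Let $u_j$ be its first vertex in $B'$, and let $u_i$ be the last vertex in $A'$ before $u_j$. The vertices between them lie in S. Since (b1) does not apply, $u_i\to\dots\to u_{j-1}$ is a directed path, possibly of length zero. As $u_{j-1}$ is a parent or a child of $u_j$, we get $u_i\rightsquigarrow_T u_j$, a contradiction.

Conversely, suppose that all paths are blocked, and let $T=an(ABS)$. Call a step from $x\in T$ to $y\in T$ *free* if $x\to y$, or if $x\leftarrow y$ and $y\notin S$. We claim that B cannot be reached from A by free steps.

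Otherwise, among the paths of free steps from A to B, choose a path P with the fewest colliders. Condition (b1) does not apply to P, so P has a collider x with $ds(x)\cap S=\emptyset$. Since $x\in T$, there is a directed path Q from x to some $t\in AB$. It lies in T and avoids S.

- If $t\in B$, follow P until it first meets Q, and then follow Q to t.
- If $t\in A$, follow Q backwards from t to the vertex of Q that comes last on P, and then follow the rest of P.

In both cases we obtain a path of free steps from A to B whose colliders are colliders of P other than x. This contradicts the choice of P and proves the claim.

Let $A'$ be the set of vertices of $T\setminus S$ reachable from A by zero or more free steps, and let $B'=T\setminus A'S$. Then $A\subseteq A'$ and $B\subseteq B'$. If $a\rightsquigarrow_T b$ and $b\notin S$, then b is reachable from a by free steps. Hence $(A',B'|S)$ is a cut. □

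## 5 Minimal I-maps

**Definition 3** *A graph G is an I-map of $\mathcal M$ if $\mathcal M_G\subseteq\mathcal M$. It is minimal if no graph obtained by deleting one arrow is an I-map of $\mathcal M$.*

We are given the ordering and the boxes, and we look for an ordered minimal I-map with those boxes. A *query* asks whether one statement belongs to $\mathcal M$.

**Example 1.** The construction of [12] first takes as parents of j a minimal set $D_j$ of predecessors given which j is independent of its other predecessors. It then adds some arrows, all of which leave descendants of vertices lying in two of the sets $D_j$.

Let $n=2$ and $\mathcal M=\{(2,1|\emptyset)\}$, with no boxes. This is an a-graphoid, since each of the eight properties involves at least three variables. Here $D_1=D_2=\emptyset$, so no arrow is drawn. The resulting graph represents $(1,2|\emptyset)\notin\mathcal M$. Thus Theorem 4 of [12] does not hold as stated.

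### 5.1 Bases

We need short lists that certify the I-map property.

**Definition 4** *A Σ-basis of G is a set $\Theta\subseteq\mathcal M_G$ such that every Σ-model containing Θ contains $\mathcal M_G$.*

Given a Σ-basis Θ, the graph G is an I-map of a Σ-model $\mathcal M$ exactly when $\Theta\subseteq\mathcal M$. We begin with the usual local and pairwise lists:

$$\Theta_1(G)=\{(v,N(v)\,|\,pa(v)) : N(v)\ne\emptyset\},\qquad \Theta_2(G)=\{(v,w\,|\,nd(v)\setminus w): w\in N(v)\}.$$

The next theorem is the asymmetric form of the passage from local to global Markov properties [6, 13]; compare [3, 7]. We claim no novelty for its idea, and we prove it to record exactly which properties are used.

**Theorem 1** *If G has no boxes, then $\Theta_i(G)$ is a $\Sigma_i$-basis of G for $i=1,2$.*

*Proof:* The statements of both lists are cuts, so they belong to $\mathcal M_G$. Let $\mathcal M$ be a $\Sigma_i$-model containing $\Theta_i(G)$. Using $\mathsf W$ if $i=1$, or $\mathsf I$ repeatedly if $i=2$, we get $(v,nd(v)\setminus U|U)\in\mathcal M$ whenever $pa(v)\subseteq U\subsetneq nd(v)$. By $\mathsf D$,

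$$(v,B|U)\in\mathcal M\quad\text{for every statement with } pa(v)\subseteq U \text{ and } BU\subseteq nd(v).\tag{1}$$

By Lemma 1, $\mathsf D$ and $\mathsf D^*$, it is enough to show that every cut $(A',B'|S)$ is in $\mathcal M$. Let T be its support, let $K=ds(A')\cap T$, and let $S_0=S\setminus K$. By the definition of a cut, $B'$ meets neither K nor $pa(K)$.

List K as $v_1,\dots,v_r$, with ancestors before descendants, and put $U_j=S_0v_1\cdots v_{j-1}$. Then $pa(v_j)\subseteq U_j$ and $B'U_j\subseteq nd(v_j)$. So (1) gives $(v_j,B'|U_j)\in\mathcal M$ for each j. Repeated use of $\mathsf C^*$ gives $(K,B'|S_0)\in\mathcal M$. Since $K=A'\cup(S\cap K)$, property $\mathsf W^*$ gives $(A',B'|S)\in\mathcal M$. □

**Example 2.** Let G have three vertices, the single arrow $1\to2$, and no boxes. The model $\mathcal M_G\setminus\{(1,3|2)\}$ has every property except $\mathsf W^*$, and it contains $\Theta_1(G)$ and $\Theta_2(G)$. So neither list is a basis when reverse weak union is dropped.

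The remedy is to condition also on descendants, and on as many as possible. For a graph without boxes, our list is

$$\Theta_3(G)=\{(a,b\,|\,T_{ab}\setminus ab): b\in N(a)\},\qquad T_{ab}=V\setminus ds\big(ds(a)\cap ch(b)\big).\tag{2}$$

With boxes, enlarging the sides of a statement may violate the logical condition of Definition 1. Some vertices of Z must then be kept out of the support.

A *pattern* is an ordered partition $\tau=(O,H,L,R)$ of Z into four possibly empty sets. For distinct vertices a and b, call an ancestral set T *admissible for* $(\tau,a,b)$ if:

(i) $T\cap Z=Z\setminus H$, both a and b lie in $T\setminus LR$, and no box contained in O contains both a and b;

(ii) there are no $x\in aL$, $y\in bR$ with $x\rightsquigarrow_T y$.

For such a set T, put

$$\sigma(\tau,a,b,T)=(a,b\,|\,T\setminus abLR).$$

This statement belongs to $\mathcal M_G$. Indeed, (ii) and Lemma 1 give the condition on paths. The support meets Z in O, so (i) gives the condition on boxes.

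Now define the ancestral set

$$T^*=T^*(\tau,a,b)=V\setminus ds\big(H\cup(ds(aL)\cap ch(bR))\big).$$

An admissible T avoids H and $ds(aL)\cap ch(bR)$. Being ancestral, it avoids their descendants too, so $T\subseteq T^*$. Moreover, every ancestral $T'$ with $T\subseteq T'\subseteq T^*$ is admissible. Condition (i) is clear. Condition (ii) holds because $ds(aL)\cap bR=\emptyset$, by the admissibility of T, and because $T^*$ avoids $ds(aL)\cap ch(bR)$.

Let $\Theta_3(G)$ consist of the statements $\sigma(\tau,a,b,T^*)$ for all $(\tau,a,b)$ for which $T^*$ is admissible. Without boxes, $T^*=T_{ab}$ is admissible exactly when $b\in N(a)$, and we recover (2).

**Theorem 2** *For every graph G, the list $\Theta_3(G)$ is a $\Sigma_3$-basis of G. It has at most $4^kn(n-1)$ statements, all elementary.*

*Proof:* The bound holds because there are $4^k$ patterns. Let $\mathcal M$ be a $\Sigma_3$-model containing $\Theta_3(G)$.

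*Step 1.* We show that $\sigma(\tau,a,b,T)\in\mathcal M$ whenever T is admissible for $(\tau,a,b)$. We fix τ and use downward induction on $|T|$, for all pairs $(a,b)$ simultaneously.

If $T=T^*(\tau,a,b)$, the statement is in the list. Otherwise choose $x\in T^*\setminus T$ with no parent in $T^*\setminus T$. Then $T'=Tx$ is ancestral, hence admissible for $(\tau,a,b)$. Writing $S=T\setminus abLR$, we have by induction

$$(a,b|Sx)\in\mathcal M.\tag{3}$$

Since $T\cap Z=T^*\cap Z$, the vertex x lies in no box. Since T is ancestral, $ds(x)\cap T'=\{x\}$. Finally, since $x\in T^*$, at least one of the following cases occurs.

1. $x\notin ch(bR)$. Then $x\rightsquigarrow_{T'}y$ holds for no $y\in bR$, so $T'$ is admissible for $(\tau,x,b)$. By induction $(x,b|Sa)\in\mathcal M$. Together with (3) and $\mathsf I^*$, this gives $(ax,b|S)\in\mathcal M$. Then $\mathsf D^*$ gives $(a,b|S)\in\mathcal M$.

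2. $x\notin ds(aL)$. As x has no child in $T'$, the relation $y\rightsquigarrow_{T'}x$ holds for no $y\in aL$. So $T'$ is admissible for $(\tau,a,x)$, and by induction $(a,x|Sb)\in\mathcal M$. Together with (3) and $\mathsf I$, this gives $(a,bx|S)\in\mathcal M$. Then $\mathsf D$ gives $(a,b|S)\in\mathcal M$.

*Step 2.* Let $(A,B|S)\in\mathcal M_G$. Take a cut $(A',B'|S)$ as in Lemma 1, with support T, and define τ by

$$O=Z\cap ABS,\qquad H=Z\setminus T,\qquad L=Z\cap(A'\setminus A),\qquad R=Z\cap(B'\setminus B).$$

Put $A''=A'\setminus L\supseteq A$ and $B''=B'\setminus R\supseteq B$.

For all $a\in A''$ and $b\in B''$, the set T is admissible for $(\tau,a,b)$. Condition (ii) holds because we started from a cut. For (i), suppose a box contained in O contains a and b. Then $a\in A''\cap Z\subseteq A$ and $b\in B''\cap Z\subseteq B$, which contradicts $(A,B|S)\in\mathcal M_G$.

By Step 1, $(a,b\,|\,A''B''S\setminus ab)\in\mathcal M$ for all these pairs. Repeated use of $\mathsf I$ gives $(a,B''|A''S\setminus a)\in\mathcal M$ for each $a\in A''$. Repeated use of $\mathsf I^*$ then gives $(A'',B''|S)\in\mathcal M$. We conclude by $\mathsf D$ and $\mathsf D^*$. □

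The use of intersection to assemble pairwise statements, as in Step 2, goes back to Pearl and Paz [8]. See [9] for mixed graphs and [4] for a different asymmetric criterion. Step 1 is what keeps the list short: one conditioning set for each pattern and pair accounts for all the admissible ancestral sets.

### 5.2 The construction

Let $\mathcal M$ be a $\Sigma_i$-model. Start from the complete ordered graph with the given boxes. For $u=n-1,\dots,1$, and for each u for $v=u+1,\dots,n$, let $G^-$ be the current graph G without the arrow $u\to v$. Replace G by $G^-$ if $\Theta_i(G^-)\subseteq\mathcal M$. Only the statements of $\Theta_i(G^-)\setminus\Theta_i(G)$ have to be queried.

**Theorem 3** *For every ordering, the construction returns an ordered minimal I-map of $\mathcal M$ in each of the following cases.*

*(a) $\mathcal M$ is a $\Sigma_3$-model and the boxes are arbitrary. At most $4^kn^4$ queries are used.*

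*(b) $\mathcal M$ is a $\Sigma_2$-model or a $\Sigma_3$-model and there are no boxes. At most $n(n-1)^2$ queries are used.*

*(c) $\mathcal M$ is a $\Sigma_1$-model and there are no boxes. At most $n(n-1)$ queries are used. If $\mathcal M$ also satisfies $\mathsf C$, they can all be taken elementary.*

*Proof:* The complete graph represents no statement, so it is an I-map. By Theorems 1 and 2, an arrow is deleted exactly when $G^-$ is an I-map. Hence the output is an I-map.

Suppose an arrow was kept. Deleting it from the output gives a subgraph of the graph $G^-$ rejected when that arrow was examined. By monotonicity this subgraph is not an I-map. So the output is minimal.

There are $\binom n2$ steps, and (a) follows from Theorem 2.

For (b) and (c), consider the step for $u\to v$. Every vertex $a<u$ is still adjacent to all the others, so it occurs on neither side of any represented statement. For $a>u$, the sets $ds(a)$ and $ch(a)$ are the same in G and $G^-$. The only parent set that changes is $pa(v)$, which loses u. Therefore every new statement of $\Theta_2$, or of the list (2), has u as one of its sides. There are at most $2(n-1)$ of these, which gives (b). In $\Theta_1$ only the statements with left side u or v can change, which gives the bound in (c).

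Finally, assume $\mathsf C$ as well, and compute all sets in G. The new statement for v is $(v,N(v)u\,|\,pa(v)\setminus u)$. It implies $(v,u\,|\,pa(v)\setminus u)$ by $\mathsf D$. Conversely, it follows from this elementary statement and $\Theta_1(G)$ by $\mathsf C$.

The set $ds(u)$ can lose only v. Indeed, directed paths to vertices before v do not use the deleted arrow, and the vertices after v are still children of u. If v is lost, the new statement for u is $(u,N(u)v\,|\,pa(u))$. It implies $(u,v\,|\,nd(u))$ by $\mathsf W$. Conversely, it follows from this elementary statement and $\Theta_1(G)$ by $\mathsf C$. □

For an a-graphoid without boxes the rule is therefore very simple. Delete $u\to v$ exactly when both of the following hold:

- $(v,u\,|\,pa(v)\setminus u)\in\mathcal M$;
- v remains a descendant of u after the deletion, or $(u,v\,|\,nd(u))\in\mathcal M$.

**Example 1 (continued).** The first condition holds for the arrow $1\to2$, but the second fails. So the arrow is kept.

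## 6 Necessity of the hypotheses

An algorithm *solves the problem for* Σ if, given the ordering and the boxes, it returns an ordered minimal I-map of every Σ-model, accessing the model only through queries. The queries may be adaptive and need not be elementary. Algorithms are deterministic unless we say otherwise.

**Lemma 2** *An ordered graph G without boxes is the only ordered minimal I-map of $\mathcal M_G$ without boxes.*

*Proof:* Suppose an ordered graph $G'$ without boxes lacks an arrow $u\to v$ of G. Then $(v,u\,|\,\{1,\dots,v-1\}\setminus u)$ is a cut of $G'$ and is not in $\mathcal M_G$. So every ordered I-map without boxes contains G. By monotonicity, one with further arrows is not minimal. □

Call a non-empty set $\mathcal R\subseteq\mathcal M_G$ *Σ-removable* if $\mathcal M_G\setminus\mathcal R$ is a Σ-model. Since $\mathcal M_G$ is an a-graphoid, this means the following: whenever an instance of a property in Σ has its premises in $\mathcal M_G$ and its conclusion in $\mathcal R$, one of its premises is in $\mathcal R$.

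**Lemma 3** *Suppose that G is the only ordered minimal I-map of $\mathcal M_G$ with the boxes of G, and that $\mathcal M_G$ has q pairwise disjoint Σ-removable subsets. Then every Σ-basis of G has at least q statements, and every algorithm that solves the problem for Σ makes at least q queries on $\mathcal M_G$. A randomized algorithm that succeeds with probability at least 2/3 on every Σ-model makes at least $q/3$ queries on $\mathcal M_G$ in expectation.*

*Proof:* Let $\mathcal R$ be one of the subsets. A basis must meet $\mathcal R$, since otherwise it is contained in the Σ-model $\mathcal M_G\setminus\mathcal R$.

The output G is required for $\mathcal M_G$ and is wrong for $\mathcal M_G\setminus\mathcal R$. The runs on these two models coincide until a statement of $\mathcal R$ is queried, so such a query must occur. In the randomized case, the probabilities of the output G on the two models differ by at least 1/3. So such a query occurs with probability at least 1/3. Now sum over the q subsets. □

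**Theorem 4** *Let Σ be any set of the eight properties, let $n\ge4$, and suppose there are no boxes.*

*(a) If Σ contains $\Sigma_1$, $\Sigma_2$ or $\Sigma_3$, then every graph has a Σ-basis of at most $n(n-1)$ statements, and the problem for Σ can be solved with fewer than $n^3$ queries.*

*(b) Otherwise, put $m=\lfloor (n-1)/3\rfloor$. There is an ordered graph G all of whose Σ-bases have at least $2^m$ statements. Every algorithm that solves the problem for Σ makes at least $2^m$ queries on $\mathcal M_G$. A randomized algorithm with success probability at least 2/3 makes at least $2^m/3$ in expectation.*

*Proof:* Part (a) follows from Theorems 1, 2 and 3.

For (b), we first note that Σ is disjoint from one of the seven sets

$$\{\mathsf D\},\quad\{\mathsf D^*\},\quad\{\mathsf I,\mathsf W\},\quad\{\mathsf I^*,\mathsf W^*\},\quad\{\mathsf I,\mathsf W^*\},\quad\{\mathsf I,\mathsf C^*\},\quad\{\mathsf I^*,\mathsf C^*\}.$$

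To see this, assume $\mathsf D,\mathsf D^*\in\Sigma$. If $\mathsf I\notin\Sigma$, then one of $\mathsf W,\mathsf W^*,\mathsf C^*$ is also missing, because $\Sigma_1\not\subseteq\Sigma$. If $\mathsf I\in\Sigma$, then $\mathsf I^*$ is missing because $\Sigma_3\not\subseteq\Sigma$, and one of $\mathsf W^*,\mathsf C^*$ is missing because $\Sigma_2\not\subseteq\Sigma$.

By Lemmas 2 and 3, it suffices in each case to give a graph with at least $2^m$ disjoint removable sets. We number its vertices so that it is ordered. Below, a *relevant instance* of a property is one with premises in $\mathcal M_G$ and conclusion in the set $\mathcal R_J$ under discussion.

**Case 1: Σ is disjoint from $\{\mathsf D\}$, $\{\mathsf D^*\}$, $\{\mathsf I,\mathsf W\}$ or $\{\mathsf I^*,\mathsf W^*\}$.**

Let G consist of an isolated vertex z and a complete graph on $K=V\setminus z$. Then $\mathcal M_G$ consists of the statements with one side equal to $\{z\}$.

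We remove statements with left side $\{z\}$. No reverse property has a relevant instance. For $\mathsf C^*$ and $\mathsf I^*$, the left side of the conclusion is not a singleton. For $\mathsf D^*$ and $\mathsf W^*$, both sides of the premise would meet K.

If $\mathsf D$ is missing, take $\mathcal R_J=\{(z,B|S):BS=J\}$ for $\emptyset\ne J\subseteq K$. Each of $\mathsf W,\mathsf C,\mathsf I$ has a premise with the same left side and the same support as its conclusion. So $\mathcal R_J$ is removable.

If $\mathsf I$ and $\mathsf W$ are missing, take $\mathcal R_J=\{(z,B|S):S=J\}$ for $J\subsetneq K$. Each of $\mathsf D,\mathsf C$ has a premise with the same left side and the same conditioning set as its conclusion. So $\mathcal R_J$ is removable.

Each family has $2^{n-1}-1\ge2^m$ disjoint members. Since $\mathcal M_G$ is symmetric, exchanging sides settles $\{\mathsf D^*\}$ and $\{\mathsf I^*,\mathsf W^*\}$.

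**Case 2: Σ is disjoint from $\{\mathsf I,\mathsf W^*\}$ or $\{\mathsf I,\mathsf C^*\}$.**

Take a complete graph on a set K of $n-m-1>m$ vertices, among which are $w_1,\dots,w_m$. Add vertices $a,c_1,\dots,c_m$ and the arrows

$$a\to c_i\leftarrow w_i\qquad(i=1,\dots,m).$$

For $J\subseteq\{1,\dots,m\}$ write $w_J=\{w_j:j\in J\}$, and similarly for other indexed vertices.

Every $(A,B|S)\in\mathcal M_G$ with $a\in A$ satisfies

$$B\subseteq K,\qquad A\cap K=\emptyset,\qquad c_i\in AS\ \Rightarrow\ w_i\in S.\tag{4}$$

The first two assertions follow from adjacency. For the third, suppose $w_i\notin S$. Take the path $c_i\leftarrow w_i$ if $c_i\in A$, and the path $a\to c_i\leftarrow w_i$ if $c_i\in S$. If $w_i\notin B$, extend it by one edge to a vertex of B. The result is an unblocked path from A to B, a contradiction.

Let $\mathcal R_J$ consist of the statements $(A,B|S)\in\mathcal M_G$ with $a\in A$, with $S\cap K=w_J$, and with

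- $c_J\subseteq S$, for the pair $\{\mathsf I,\mathsf W^*\}$;
- $c_J\subseteq AS$, for the pair $\{\mathsf I,\mathsf C^*\}$.

In either version these $2^m$ sets are disjoint, and $\mathcal R_J$ contains the cut $(a,K\setminus w_J\,|\,c_Jw_J)$. Consider a relevant instance with conclusion $(A,B|S)$.

- For $\mathsf D$, $\mathsf C$ and $\mathsf D^*$, some premise has conditioning set S and a left side containing A. This premise lies in $\mathcal R_J$.
- For $\mathsf W$, the premise is $(A,BE\,|\,S\setminus E)$ with $\emptyset\neq E\subseteq S$. By (4), $E\subseteq S\cap K=w_J$. Then $c_J\subseteq A\cup(S\setminus E)$, so (4) gives $w_J\subseteq S\setminus E$. This is impossible, so there is no such instance.
- For $\mathsf I^*$, the premise with a on the left arises from the conclusion by moving some vertices $c_i$ from the left side to the conditioning set. It lies in $\mathcal R_J$.
- For $\mathsf C^*$, which concerns only the first version, the premise with a on the left has conditioning set S, possibly enlarged by some vertices $c_i$. It lies in $\mathcal R_J$.
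- For $\mathsf W^*$, which concerns only the second version, the premise is $(AE,B\,|\,S\setminus E)$ with $E\subseteq S$. By (4), $E\cap K=\emptyset$. So it lies in $\mathcal R_J$.

Hence each $\mathcal R_J$ is removable.

**Case 3: Σ is disjoint from $\{\mathsf I^*,\mathsf C^*\}$.**

Take vertices z and $a_i,c_i,d_i$ for $i=1,\dots,m$, with the arrows

$$z\to c_i,\qquad a_i\to c_i,\qquad c_i\to d_i.$$

Make each of the remaining $n-3m-1$ vertices a child of z only.

Let $(A,B|S)\in\mathcal M_G$ with $z\in B$. Then A contains no child of z. Nor does it contain both $a_i$ and $d_i$: the path $a_i\to c_i\leftarrow z$ is unblocked if $c_i\in S$, and the path $d_i\leftarrow c_i\leftarrow z$ is unblocked if $c_i\notin S$. Hence $|A|\le m$.

For $J\subseteq\{1,\dots,m\}$ with complement $J^c$, let

$$\mathcal R_J=\{(A,B|S)\in\mathcal M_G:\ z\in B,\ A=a_{J^c}d_J\}.$$

These $2^m$ sets are disjoint, and $\mathcal R_J$ contains the cut $(a_{J^c}d_J,z\,|\,a_Jc_J)$.

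Every relevant instance of $\mathsf D,\mathsf W,\mathsf C$ or $\mathsf I$ has a premise with the same left side and with z on the right. This premise lies in $\mathcal R_J$. There is no relevant instance of $\mathsf D^*$ or $\mathsf W^*$, since its premise would have z on the right and more than m vertices on the left. So each $\mathcal R_J$ is removable. □

It remains to see how far the bounds of Theorem 3 could be lowered when all eight properties hold.

**Theorem 5** *Consider any deterministic algorithm that solves the problem for a-graphoids.*

*(a) Without boxes, it makes at least $n(n-1)/2$ queries in the worst case. If all its queries are elementary, it makes at least $n(n-1)$.*

*(b) For every even $n\ge6$ there is a family of boxes of size four, with $k=n$, for which it makes at least $2^{k/2}$ queries in the worst case.*

*Proof:* (a) By Lemma 2, each of the $2^{n(n-1)/2}$ ordered graphs is the only correct output for some a-graphoid. Each query has two possible answers, which gives the first bound.

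For the second bound, run the algorithm on the model of all statements. It must return the graph with no arrows. Suppose that, for some ordered pair $(a,b)$, it asks no query of the form $(a,b|S)$. Remove all statements with a on the left and b on the right. What remains is an a-graphoid, since every instance of a property with a removed conclusion has a removed premise. On this model the algorithm receives the same answers, and its output is not an I-map. So all $n(n-1)$ ordered pairs are queried.

(b) Let $V=\{x_1,y_1,\dots,x_m,y_m\}$ with $m\ge3$. Take as boxes all four-element sets that contain some pair $\{x_i,y_i\}$, and let G have no arrows. By monotonicity, G is the only minimal I-map of $\mathcal M_G$ with these boxes.

For $J\subseteq\{1,\dots,m\}$, let $\mathcal R_J$ consist of all statements with support $x_Jy_{J^c}$. This support contains no box, so $\mathcal R_J\subseteq\mathcal M_G$.

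A strictly larger support has at least four vertices and contains a pair $\{x_i,y_i\}$. It therefore contains a box that includes this pair and a vertex from each side. So no statement with such a support is in $\mathcal M_G$, and $\mathsf D,\mathsf D^*$ have no relevant instance. Each of the other six properties has a premise with the same support as its conclusion. Thus the $2^m$ disjoint sets $\mathcal R_J$ are removable, and Lemma 3 applies. □

## 7 Conclusions

For any ordering, decomposition and intersection in their two forms suffice to build a minimal I-map under L-separation. The number of queries is polynomial apart from a factor exponential in the number of logically constrained variables. Such a factor is unavoidable even for a-graphoids.

Without logical constraints, exactly 24 of the 256 sets of properties allow polynomial bases and polynomially many queries, namely those containing $\Sigma_1$, $\Sigma_2$ or $\Sigma_3$. Direct contraction has no effect on this classification. For a-graphoids in the same setting, the optimal deterministic number of elementary queries is exactly $n(n-1)$.

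We have not determined whether the cubic bound for $\Sigma_2$ and $\Sigma_3$ is optimal. Nor do we know whether $\Sigma_1$ and $\Sigma_2$ allow polynomially many queries when a bounded number of variables are logically constrained.
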